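# A Short Proof of the Complexity Bound for Adaptive Catalyst

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Ivanova, Pasechnyuk, Grishchenko, Shulgin, Gasnikov and Matyukhin on Adaptive Catalyst. The outer loop is analysed by evaluating the auxiliary function at one point. One telescoping sum then bounds the total of the condition numbers of all auxiliary problems, including the discarded ones. This sum controls both the work and the failure probability. The algorithm and its assumptions are unchanged, and the proof covers every target accuracy and every sequence of regularization parameters that the algorithm can generate.

## 1 Introduction

Catalyst [2] accelerates a given method by using it to solve the subproblems of Güler's accelerated proximal point algorithm [3]. Its regularization parameter should match the smoothness constant $L_f$, which is often unknown. Ivanova et al. [1] took the Monteiro–Svaiter method [4] as the outer loop and let each outer step search for a parameter in an interval $[L_d,L_u]$. Their main result [1, Theorem 2] says that, up to logarithms, this search costs a factor

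$$\chi=\max\left\{\sqrt{L_u/L_f},\ \sqrt{L_f/L_d}\right\}.$$

The proof in [1] imports a convergence theorem and a growth lemma from [4]. It converts both the stopping test and the inner convergence rate into statements about distance to the proximal point. It then multiplies the inner and outer iteration counts and maximizes the product, assuming that a constant parameter sequence is the worst case. Discarded trials are absorbed into the $\tilde O$ notation.

Shorter proofs of the imported results are known. Bubeck et al. [5, Section 2] use estimate sequences and five lemmas. The simplest treatment we know is the potential argument of d'Aspremont, Scieur and Taylor [6, Chapter 5]. The inner work is counted there, as in [7], for a fixed parameter. The related results [8, 9, 10] concern different algorithms.

Our main idea is the following: **bound the condition number of each auxiliary problem by a fixed multiple of $1/\sqrt L$, and sum over all calls to the inner method.** Within an outer step this sum is geometric, and across outer steps it telescopes. We therefore need no separate estimate of the number of outer steps or trials, and no worst-case parameter sequence. The other two parts of the proof each rest on one line. Inequality (5) replaces the imported convergence theorem, and inequality (8) replaces the two conversions to distance.

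Several ingredients are borrowed. The potential and the increment bound (10) come from the analysis of [4]. Testing a proximal inequality at a convex combination of an iterate and a minimizer is a standard device [11, 12], used for Monteiro–Svaiter methods in [13]. The link between the stopping test and lower models of the subproblem appears in [14, Proposition 2.4]. The triangle inequality in (8) is the one used in [1]. Inner work is summed across outer steps, by a different argument, in [10]. The alternative "the step finishes or the problem is already solved" occurs in [5, Theorem 4.6]. Our contribution is the accounting and the short complete proof that results.

Section 2 contains the whole proof. Section 3 discusses two kinds of inner method and is not needed for the theorem.

## 2 The Main Scheme

Let $f:\mathbb R^n\to\mathbb R$ be convex, with an $L_f$-Lipschitz gradient in the Euclidean norm and a minimizer $x_\star$. In the analysis we subtract a constant so that $f(x_\star)=0$. An *$\varepsilon$-solution* is then a point $y$ with $f(y)\le\varepsilon$. We write $R=\|y^0-x_\star\|$ for the initial distance and assume $R>0$.

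For $L>0$ and $x\in\mathbb R^n$, the auxiliary function

$$F(y)=F_{L,x}(y)=f(y)+\tfrac L2\|y-x\|^2 \tag{1}$$

is $L$-strongly convex and $(L+L_f)$-smooth. Let $p$ be its minimizer. We use these textbook facts [15, Section 2.1], valid for all $y$ and $w$:

$$F(w)\ \ge\ F(y)-\tfrac1{2L}\|\nabla F(y)\|^2+\tfrac L2\left\|w-x+\tfrac1L\nabla f(y)\right\|^2, \tag{2}$$

$$L^2\|y-p\|^2\ \le\ \|\nabla F(y)\|^2\ \le\ 2(L+L_f)\big(F(y)-F(p)\big). \tag{3}$$

Inequality (2) is the definition $F(w)\ge F(y)+\langle\nabla F(y),w-y\rangle+\frac L2\|w-y\|^2$ with the square completed.

The following is Algorithm 2 of [1].

> **Algorithm 1 (Adaptive Catalyst).**
>
> **Input:** $y^0=z^0$, $A_0=0$, $L_0>0$, $0<L_d\le L_u$, constants $\alpha>\beta>1$ and $\gamma>1$, and an inner method $\mathcal M$.
>
> **Outer step** $k=0,1,\dots$ For $r=1,2,\dots$ do the following.
>
> 1. Set $L=\max\{\beta^{1-r}\min\{\alpha L_k,L_u\},\,L_d\}$.
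> 2. Find $a>0$ with $La^2=A_k+a$. Set $A=A_k+a$ and $x=(A_ky^k+az^k)/A$.
> 3. Apply $\mathcal M$ to $F=F_{L,x}$, starting at $x$, until its iterate $y$ satisfies
> $$\|\nabla F(y)\|\le\tfrac L2\|y-x\|. \tag{4}$$
> Let $N_r$ be the number of iterations used.
> 4. If $L=L_d$, or if $r>1$ and $N_r\ge\gamma N_{r-1}$, end the outer step with
> $$L_{k+1}=L,\quad A_{k+1}=A,\quad y^{k+1}=y,\quad z^{k+1}=z^k-a\nabla f(y).$$

We call one execution of line 3 a *run*, whether its output is accepted or discarded. Every run has $L\in[L_d,L_u]$. Also $A\ge a\ge1/L$, because $La^2=A\ge a$.

**Lemma 1.** *In every run $F(p)\le R^2/(2A)$. If the run ends with output $y$, then $f(y)\le R^2/(2A)$.*

*Proof.* Put $w=(A_ky^k+ax_\star)/A$. Since $A=La^2$, we have $w-x=(x_\star-z^k)/(La)$. Hence

$$Af(y)+\tfrac12\|x_\star-z^k+a\nabla f(y)\|^2\ \le\ AF(w)\ \le\ A_kf(y^k)+\tfrac12\|x_\star-z^k\|^2. \tag{5}$$

The right inequality is convexity of $f$ and does not involve the output. The left one is (2) multiplied by $A$, since (4) gives $\frac1{2L}\|\nabla F(y)\|^2\le\frac L2\|y-x\|^2=F(y)-f(y)$.

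For an accepted run, the left side of (5) is the right side with $k+1$ in place of $k$. So the right side never exceeds its initial value $R^2/2$. Both claims follow, as $F(p)\le F(w)$. ∎

Next we state Assumption 1 of [1] for the functions (1), giving its implicit constant a name. Here $y_t$ is the $t$-th iterate that $\mathcal M$ produces from $x$ if it is not interrupted. Probabilities for a run are conditional on everything that precedes it.

**Assumption 1.** *There are constants $c,C_n\ge1$ such that, for each $t\ge1$ and $\eta\in(0,\frac12]$, with probability at least $1-\eta$,*

$$F(y_t)-F(p)\le c\,(L+L_f)\|x-p\|^2\,\ln\frac t\eta\,\min\left\{\frac{C_n}t,\ \exp\left(-\frac{Lt}{C_n(L+L_f)}\right)\right\}. \tag{6}$$

For a deterministic method, [1] assumes (6) without the factor $\ln(t/\eta)$. This implies the stated form after $c$ is doubled.

Fix $\varepsilon>0$ and put $\lambda=\varepsilon/R^2$. To each run we attach the numbers

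$$\bar L=\max\{L,\lambda\},\qquad \kappa=1+L_f/\bar L .$$

If $\varepsilon\le L_dR^2$, then $\kappa$ is always the condition number $(L+L_f)/L$, and case (b) below never occurs.

**Lemma 2.** *Let $\eta\in(0,\frac12]$, $\Lambda=50c^2\ln(C_n\kappa/\eta)$ and $t=\lceil C_n\kappa\Lambda\rceil$. Under Assumption 1, with probability at least $1-\eta$, within $t$ iterations the run*

*(a) ends, if $L\ge\lambda$;*

*(b) produces an $\varepsilon$-solution, if $L<\lambda$.*

*Proof.* The constant 50 only serves to ensure that

$$c\ln(t/\eta)\le\Lambda/2,\qquad \Lambda e^{-\Lambda}\le1/(9\kappa^2). \tag{7}$$

Indeed, $c\ln(t/\eta)\le\Lambda/50+c\sqrt{2\Lambda}$ with $\Lambda\ge32c^2$, and $\Lambda e^{-\Lambda}\le e^{-\Lambda/2}\le(2\kappa)^{-25}$. We work on the event (6).

(a) If (4) fails at $y_t$, then (3) gives

$$L\|x-p\|\le L\|x-y_t\|+L\|y_t-p\|<3\|\nabla F(y_t)\|\le\sqrt{18(L+L_f)\big(F(y_t)-F(p)\big)}. \tag{8}$$

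By (6) and (7), the expression under the root is at most $9\kappa^2\Lambda e^{-\Lambda}L^2\|x-p\|^2\le L^2\|x-p\|^2$. This is a contradiction.

(b) Lemma 1 and $A\ge1/L$ give $\frac L2\|x-p\|^2\le F(p)\le\frac L2R^2$. Thus $\|x-p\|\le R$ and $F(p)\le\varepsilon/2$. By (7) and the term $C_n/t$ in (6),

$$f(y_t)\le F(y_t)\le\frac\varepsilon2+\frac{(\lambda+L_f)R^2}{2\kappa}=\varepsilon .$$

If the run ends before iteration $t$, its output satisfies $f(y)\le LR^2/2\le\varepsilon$ by Lemma 1. ∎

**Theorem 1** ([1, Theorem 2]). *Let $L_d\le L_f\le L_u$, and let $\mathcal M$ satisfy Assumption 1. For all $\varepsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 finds an $\varepsilon$-solution within*

$$\tilde O\left(C_n\cdot\max\left\{\sqrt{\frac{L_u}{L_f}},\sqrt{\frac{L_f}{L_d}}\right\}\cdot\sqrt{\frac{L_fR^2}{\varepsilon}}\right)$$

*iterations of $\mathcal M$, discarded runs included. If $\varepsilon\le L_dR^2$, this solution is an outer iterate $y^N$.*

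*Proof.* If $\lambda>L_f$, then already $f(y^0)\le L_fR^2/2\le\varepsilon$. So let $\lambda\le L_f$.

We count the runs of those outer steps $k$ for which $A_k<1/\lambda$, up to and including the first run with $L<\lambda$, if there is one. There are finitely many, since each outer step has finitely many runs and raises $A_k$ by at least $1/L_u$. As $\bar L\in[L_d,L_u]$, every run satisfies

$$\kappa=\left(\sqrt{\bar L/L_f}+\sqrt{L_f/\bar L}\right)\sqrt{L_f/\bar L}\ \le\ \frac{2\chi\sqrt{L_f}}{\sqrt{\bar L}}. \tag{9}$$

Within an outer step, the counted values $1/\sqrt{\bar L}$ are nondecreasing, and all but the last form a geometric progression with ratio $\sqrt\beta$. Their sum is therefore at most $b=1+(1-\beta^{-1/2})^{-1}$ times the last value. In the final counted step the last value is at most $1/\sqrt\lambda$. In each earlier step it equals

$$\frac1{\sqrt{L_{k+1}}}=\frac{A_{k+1}-A_k}{\sqrt{A_{k+1}}}\le2\left(\sqrt{A_{k+1}}-\sqrt{A_k}\right). \tag{10}$$

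These bounds telescope to at most $2/\sqrt\lambda$, because the final counted step starts with $A_k<1/\lambda$. Hence, whatever the random choices of $\mathcal M$,

$$\sum_{\text{counted runs}}\kappa\ \le\ K:=6b\chi\sqrt{L_fR^2/\varepsilon}. \tag{11}$$

Since $\kappa\ge1$, there are at most $K$ counted runs. Whether a run is counted is determined when it starts. So Lemma 2 with $\eta=\delta/K\le\frac12$ and a union bound show that, with probability at least $1-\delta$, its conclusion holds for all counted runs.

On this event, either a run with $L<\lambda$ produces an $\varepsilon$-solution, or the algorithm reaches $A_N\ge1/\lambda$, and then $f(y^N)\le\varepsilon$ by Lemma 1. The first case is impossible if $\varepsilon\le L_dR^2$. By (11), the number of iterations spent is at most

$$\sum_{\text{counted runs}}2C_n\kappa\Lambda\ \le\ 100c^2\,C_nK\ln\frac{C_nK^2}{\delta}. \qquad ∎$$

Thus $\tilde O$ hides one logarithm and a constant depending only on $c$ and $\beta$. Discarded runs cost only the factor $b$. The logarithm-free bound of [1] follows from the same inequalities.

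**Corollary 1** ([1, Corollary 1]). *If $\mathcal M$ is deterministic and $L_d=L_u=L_f$, then Algorithm 1 finds an outer iterate with $f(y^N)\le\varepsilon$ within $O\big(C_n\sqrt{L_fR^2/\varepsilon}\big)$ iterations of $\mathcal M$.*

*Proof.* We may again assume $\lambda\le L_f$. Each outer step is a single run with $L=L_f$. By (8) and by (6) without its logarithm, this run ends within $\lceil2C_n\ln(72c)\rceil$ iterations. By (10), $A_N\ge1/\lambda$ for $N=\lceil2\sqrt{L_f/\lambda}\,\rceil$. Now apply Lemma 1. ∎

## 3 Applications

### 3.1 Gradient Descent

Gradient descent with step $1/(L+L_f)$ satisfies the deterministic form of (6) with $c=2$ and $C_n=1$ [15, Section 2.1.5]. It also shows that, for $\varepsilon>L_dR^2$, finding an $\varepsilon$-solution must be understood to allow inner iterates. For outer iterates alone the bound can fail in this range.

Take $0<\mu<1$ and

$$f(u,v)=\tfrac12(u^2+\mu v^2),\quad y^0=(1,1),\quad L_f=L_u=1,\quad L_0=L_d=\mu/\alpha,\quad \varepsilon=\tfrac14 .$$

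The first run has $L=\mu$ and $x=y^0$. Its iterates stay in $[0,1]^2$, so the right side of (4) is at most $\mu/\sqrt2$. The left side is at least

$$\partial_vF(y_t)=\mu\left(1-\tfrac{2\mu}{1+\mu}\right)^t\ge\mu(1-2\mu t).$$

Computing $y^1$ therefore takes more than $1/(7\mu)$ iterations, and $y^0$ is not an $\varepsilon$-solution. The bound in Theorem 1 is only $\tilde O(\mu^{-1/2})$ as $\mu\to0$. It is met by an inner iterate, through Lemma 2(b).

### 3.2 Methods with Averaged Smoothness Constants

For coordinate and gradient-free methods, [1] lets $L_f$ in Assumption 1 denote an average of directional smoothness constants. The gradient is then only $\theta L_f$-Lipschitz for some $\theta\ge1$. For the average of the coordinate constants one may take $\theta=n$.

For $\varepsilon\le L_fR^2$, our proof uses the Lipschitz constant of the gradient only in the last inequality of (8), where 18 becomes $18\theta$. Taking $\Lambda=50c^2\ln(\theta C_n\kappa/\eta)$ gives $\Lambda e^{-\Lambda}\le1/(9\theta\kappa^2)$, which compensates for this. So in this range Theorem 1 holds with the averaged constant, and $\theta$ enters only the logarithm.

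## Conclusion

The complexity bound for Adaptive Catalyst follows from three inequalities: (5) for the outer loop, (8) for the stopping test, and (11) for the total work. The acceptance rule $N_r\ge\gamma N_{r-1}$ is never used. The bound therefore holds for any rule, based on the runs already made, that ends the geometric search no later than at $L_d$.
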